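# Near-Optimal Learning of Causal Models with Unknown Graph and Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many experimental samples are needed to learn every interventional distribution of a causal model on $n$ discrete variables to total variation error $\epsilon$. The graph is unknown and latent confounders are allowed. The learner is given only constant bounds on the alphabet size, the in-degree and the size of confounded components, and we assume no faithfulness, positivity or minimum effect size. Acharya et al. (2018) used $\tilde O(n^2/\epsilon^4)$ samples for a known graph and left the unknown-graph case open. We first show that the local-to-global inequality behind their analysis fails for models with different graphs. We then prove that $O(n\epsilon^{-2}\log^7(n/\epsilon))$ samples from one fixed randomized design suffice. Since $\Omega(n/\epsilon^2)$ samples are necessary even for an adaptive learner that knows the graph, ignorance of the graph costs at most logarithmic factors. The result is information-theoretic: the learner is not claimed to run in polynomial time.

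## 1 Introduction

How will a cell respond when five of its genes are knocked out together? What will a circuit do when several wires are held at fixed voltages? Can one batch of experiments answer all such questions, including those posed only after the data are in? A system of $n$ variables admits exponentially many interventions, and answering for all of them means learning a hypothesis that is close to the truth under each one.

Acharya et al. (2018) formalized this task for discrete causal models with bounded in-degree and bounded *districts*, the groups of variables connected by latent confounders (also called c-components). Given the graph, their polynomial-time learner performs $O(\log n)$ interventions and draws $\tilde O(n^2/\epsilon^4)$ samples from each. In their Section 1.4 they ask whether learning extends to the case where only the in-degree and district size are known.

Other lines of work do not answer this question. Kocaoglu et al. (2017) and Addanki et al. (2020) recover graphs with latent variables from few experiments, but rely on faithfulness and exact independence tests. Bello and Honorio (2018) and Elahi et al. (2024) give finite-sample guarantees that depend on the strength of the weakest effect. Bhattacharyya et al. (2020) learn single-variable interventions from observations when the graph is known. The observational distribution of a Bayesian network with unknown graph can be learned from $\tilde O(n/\epsilon^2)$ samples by hypothesis selection (see Brustle et al., 2020). That method runs all comparisons on the same sample, whereas different pairs of causal models may be separated only by different interventions.

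The known-graph theory rests on two facts. Write $Q_S(x)$ for the probability that $X_S=x_S$ when all other variables are set according to $x$.

**Fact 1.1** (Tian and Pearl, 2002). *For every set $S$, $Q_S(x)=\prod_D Q_{S\cap D}(x)$, where $D$ ranges over the districts. Moreover, $Q_S(x)$ depends only on the coordinates in $S$ and their parents.*

**Fact 1.2** (Acharya et al., 2018, extending Daskalakis and Pan, 2017). *Suppose two models have the same graph, with bounded in-degree and districts. If their local laws $Q_A$, for all subsets $A$ of districts and all parent values, are within squared Hellinger distance $\eta$, then all their interventional distributions are within squared Hellinger distance $O(n\eta)$.*

For a known graph, estimating the local laws in Hellinger distance and applying Fact 1.2 already gives $\tilde O(n/\epsilon^2)$ samples. For an unknown graph, it is natural to return any model that fits the local laws. In Section 2 we show why this cannot be justified in the same way. Two confounded models with different graphs can have local Hellinger distances $O(1/n)$ and still be a constant distance apart. An argument based on local accuracy alone therefore needs order $n^2$ samples.

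We show that $\tilde O(n/\epsilon^2)$ samples nevertheless suffice, and that the learner need not identify a graph or a causal order. Section 3 reduces the problem to estimating one table of bounded size for each block of variables. The product of tables that were averaged over different causal orders need not be a probability distribution, and we show that its missing mass controls the error under all interventions. Section 4 proves that posterior averages lose very little mass, for every prior, and concludes by minimax duality.

## 2 Causal Model Learning with an Unknown Graph

This section defines the problem, describes our experimental design, and gives two negative results.

**Notation.** The variables are indexed by $V=\{1,\dots,n\}$, with $n\ge2$, and take values in an alphabet $\Sigma$ of size $K\ge2$. The letter $C$ denotes a constant that depends only on $K$ and the parameters $d,\ell$ below, and it may change from line to line. The norm $\|\cdot\|$ is Euclidean.

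### 2.1 Problem Formulation

A *causal model* $M$ consists of a directed acyclic graph on $V$, a partition of $V$ into districts, independent latent variables $U_D$ (one for each district, with arbitrary distributions), and equations
$$X_v=f_v(X_{\mathrm{pa}(v)},U_{D(v)}),$$
where $D(v)$ is the district containing $v$. Let $\mathfrak M$ be the class of models with in-degree at most $d$ and districts of size at most $\ell$. It contains the semi-Markovian models of Acharya et al. (2018) with these bounds.

An *intervention* $I=(S,x_{V\setminus S})$ leaves the variables in $S$ free and fixes the others. The resulting law $P^M_I$ of $X_S$ is
$$P_I^M(x_S)=Q^M_S(x)=\mathbb P\big(f_v(x_{\mathrm{pa}(v)},U_{D(v)})=x_v\text{ for all }v\in S\big).\tag{1}$$
Fact 1.1 follows from (1).

A learner obtains each sample by choosing an intervention and observing one draw of the free variables. It outputs a family of distributions $\hat P=(\hat P_I)_I$, whose error is
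$$\Delta(\hat P,M)=\max_I \mathrm{TV}(\hat P_I,P_I^M).$$

### 2.2 The Random Design

All our samples come from the same design. Independently for each sample and each variable, leave the variable free with probability $1/2$, and otherwise fix it to a uniform element of $\Sigma$. A sample is the pair $O=(S,X)$ of the free set and the values of all variables.

For $A\subseteq N\subseteq V$, define
$$R^M_{A|N}(x)=\mathbb P\big(X_A=x_A\mid S\cap N=A,\ X_{N\setminus A}=x_{N\setminus A}\big).$$
If $N$ contains $A$ and its parents, then $R^M_{A|N}=Q^M_A$. The design thus measures all local laws simultaneously, without knowledge of the parents.

### 2.3 Lower Bound and Failure of Local Accuracy

The following bound is the standard one for product distributions. All proofs are in Appendix A.

**Proposition 2.1.** *For all sufficiently large $n$ and small $\epsilon$, any learner that achieves error at most $\epsilon$ with probability $2/3$ needs $\Omega(n/\epsilon^2)$ samples. This holds even if it is adaptive and knows that the graph is empty.*

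The next result shows that Fact 1.2 is false, by a factor of order $n$, when the graphs differ.

**Theorem 2.2.** *For every $m\ge2$ there are models $M,M'$ on $n=4m$ binary variables, with $d=\ell=2$ and the same districts, such that*
$$\Big|\sqrt{Q^M_A(x)}-\sqrt{Q^{M'}_A(x)}\Big|\le \frac1m$$
*for every subset $A$ of a district and every $x$, while their observational distributions have total variation distance at least $0.3$.*

In the construction, each district consists of two nearly equal bits. A small bias can be attributed to either bit, and the two explanations are hard to distinguish locally. They require opposite causal orders, and their differences add up linearly along a parity chain.

## 3 Reduction to Local Tables

This section uses a first batch of $T$ samples to replace the unknown model by a vector of $O(n)$ parameters. Throughout, $T\ge Cn\log n$ for a sufficiently large $C$.

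**Kernels.** Let $\pi$ be a total order on $V$. A *$\pi$-kernel on $B\subseteq V$* is a family $(q_A)_{A\subseteq B}$ of nonnegative functions on $\Sigma^V$, with $q_\emptyset=1$, such that for every nonempty $A\subseteq B$ with last element $v$:

- (K1) $q_A(x)$ does not depend on coordinates that come after $v$;
- (K2) $\sum_{x_v}q_A(x)=q_{A\setminus\{v\}}(x)$.

By (K2), $\sum_{x_A}q_A(x)=1$. The $\pi$-kernels on $B$ form a convex set. For every $\pi$, this set contains the uniform kernel $\nu_A=K^{-|A|}$.

**Lemma 3.1.** *If $q,q'$ are $\pi$-kernels on disjoint sets $B,B'$, then $(q_{A\cap B}\,q'_{A\cap B'})_A$ is a $\pi$-kernel on $B\cup B'$. If $\pi$ is a topological order of $M$ and $B\subseteq N$, then $(R^M_{A|N})_{A\subseteq B}$ is a $\pi$-kernel on $B$. In particular, $Q^M$ is a $\pi$-kernel on $V$.*

**The first batch.** Let $\hat R_{A|N}$ be the empirical conditional frequencies, for all $A\subseteq N$ with $|N|\le \ell^2(2d+1)$.

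**Lemma 3.2.** *There is $\eta=C\log n/T$ such that, with probability at least $9/10$, all these estimates satisfy $|\sqrt{\hat R}-\sqrt{R^M}|\le\sqrt\eta/2$.*

Choose any $M^\circ\in\mathfrak M$ that satisfies the same inequalities. On the event of the lemma, such a model exists and the true model belongs to
$$\mathfrak M_0=\Big\{M\in\mathfrak M:\ \Big|\sqrt{R^M_{A|N}(x)}-\sqrt{R^{M^\circ}_{A|N}(x)}\Big|\le\sqrt\eta\ \text{ for all such }A,N,x\Big\}.$$
From now on $M^\circ$ is fixed. By Theorem 2.2 it may be a poor hypothesis, so we use it only to choose coordinates.

Call the districts of $M^\circ$ *blocks*. For a block $B$, let $N(B)$ consist of $B$ and its parents in $M^\circ$. For $M\in\mathfrak M_0$, define the *table* $\theta_B(M)$ by
$$\theta_{B,A}(x)=(1-\eta)R^M_{A|N(B)}(x)+\eta\,\nu_A,\qquad A\subseteq B,\ x\in\Sigma^{N(B)}.$$
Each table has at most $C$ entries. Let $\theta(M)$ be the vector of all tables, let $\theta^\circ=\theta(M^\circ)$, and let $\mathcal K$ be the convex hull of $\{\theta(M):M\in\mathfrak M_0\}$.

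For any vector $h$ of nonnegative tables, define
$$P^h_I(x_S)=\prod_B h_{B,S\cap B}(x),\qquad Z_I(h)=\sum_{x_S}P_I^h(x_S).$$
By Lemma 3.1, $Z_I(h)=1$ whenever all tables of $h$ are kernels for one common order.

**Lemma 3.3.** *There is a statistic $Y=Y(O)$, determined by $M^\circ$ and $\eta$, such that for every $M\in\mathfrak M_0$, with $\theta=\theta(M)$:*

*(a) $\max_I\mathrm{TV}(P^M_I,P^\theta_I)\le C\sqrt{n\eta\log(1/\eta)}$;*

*(b) $\mathbb E_MY=\theta$, and $\mathbb E_M\langle w,Y-\theta^\circ\rangle^2\le C\|w\|^2$ for every vector $w$.*

Part (b) is stronger than local accuracy. It says that a sample has bounded noise in every direction, including directions spread over all $n$ variables.

**Lemma 3.4.** *For all $h,h'\in\mathcal K$ and every intervention $I$:*

*(a) $Z_I(h)\le1+Cn\eta$;*

*(b) $\|P^h_I-P^{h'}_I\|_1\le C\sqrt n\,\|h-h'\|$;*

*(c) $\|P^h_I-P^{h'}_I\|_1^2\le Cn\eta+C\big(1-Z_I(\tfrac{h+h'}2)\big)_+$.*

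Part (c) replaces Fact 1.2. To show that two points of $\mathcal K$ agree under every intervention, it suffices to show that their midpoint has mass close to one under every intervention.

## 4 Posterior Averaging of Tables

Fix a finitely supported prior on $\mathfrak M_0$, and fix a topological order for each model in its support. Draw $M$ from the prior, write $\theta=\theta(M)$, and let $O_1,\dots,O_T$ be a second batch of samples. We show that the posterior mean of $\theta$, after a random number of these samples, is a good hypothesis.

The analysis connects this mean to $\theta$ through a chain of posterior means that are given more and more side information. The side information exists only in the proof.

**Types and weights.** A *type* of a block $B$ is a total order $\tau$ on $N(B)$. The true type $\tau_B$ is the restriction of the order of $M$. Let $\mathcal P_\tau$ be the polytope of tables that are kernels for $\tau$, so that $\theta_B\in\mathcal P_{\tau_B}$. For a nonempty set $\mathcal U$ of types, let $\mathcal P_{\mathcal U}$ be the convex hull of $\bigcup_{\tau\in\mathcal U}\mathcal P_\tau$. Write $\mathcal P$ when $\mathcal U$ contains all types.

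**Lemma 4.1.** *For each block there are at most $C$ tables $z\in\mathcal P$, called vertices, and $C$-Lipschitz weights $\lambda_z:\mathcal P\to[0,1]$ such that $\sum_z\lambda_z(g)=1$ and $\sum_z\lambda_z(g)z=g$. Moreover,*
$$z\notin\mathcal P_{\mathcal U}\quad\Longrightarrow\quad\lambda_z(g)\le C\,\mathrm{dist}(g,\mathcal P_{\mathcal U}).\tag{2}$$

Let $a\le C$ bound both the number of types and the number of vertices of any block.

**Hints.** The side information occasionally reveals the true type of a block. Revealing a few coordinates to stabilize a posterior is the pinning idea of Montanari (2008) and Raghavendra and Tan (2012). Averaging over the number of observations to control posterior fluctuations is familiar from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). We need a version in which unlikely types are revealed about as often as likely ones.

Let $n'\le n$ be the number of blocks. Arrange *slots* $i=1,2,\dots$ into consecutive *sweeps* of $n'$ slots, one for each block. Slot $i$ has an independent uniform variable $\xi_i\in[0,1]$.

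For $0\le t<T$, let $\mathcal F_{0,t}=\sigma(O_1,\dots,O_t)$. For a slot $i$ belonging to block $B$, define recursively
$$p_{i,t}(\tau)=\mathbb P(\tau_B=\tau\mid\mathcal F_{i-1,t}).$$
The slot *fires* at the first $t$ for which $\xi_i\,p_{i,t}(\tau_B)\le1/T$. Its hint $W_{i,t}$ is blank if it has not fired by time $t$. Otherwise the hint consists of the firing time and $\tau_B$. Let $\mathcal F_{i,t}$ be generated by $\mathcal F_{i-1,t}$ and $W_{i,t}$. These finite $\sigma$-fields increase in both indices.

Now draw $t$ independently and uniformly from $\{0,\dots,T-1\}$, include it in every $\sigma$-field, and drop it from the notation. Set
$$m_i=\mathbb E[\theta\mid\mathcal F_i],\qquad \mathcal G_s=\mathcal F_{n's},\qquad \mu_s=\mathbb E[\theta\mid\mathcal G_s],\qquad \gamma=\frac{n\log^2T}{T}.$$
Thus $\mu_s$ is the posterior mean after $s$ sweeps, and $\mu_0$ uses no hints.

**Lemma 4.2.** *(a) Let slot $i$ belong to block $B$. Whenever $p_i(\tau)\ge1/T$, the hint reveals that $\tau_B=\tau$ with conditional probability at least $1/T$ given $\mathcal F_{i-1}$.*

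*(b) For every $s$, $\mathbb E\|\mu_s-\mu_0\|^2\le C\gamma s/T$.*

### 4.1 Deriving the Mass Bound

To bound $Z_I(g)$ from below, we use the hints to round the tables of $g$, without changing the expected mass, to tables that respect the true order. A successful rounding has mass exactly one under every intervention, so no union bound over interventions is needed.

Let $\mathcal U_i=\{\tau:p_i(\tau)\ge1/T\}$, which is nonempty. Call a vertex $z$ *blocked at slot $i$* if $z\notin\mathcal P_{\mathcal U_i}$. Let $\beta_{B,z}(s,k)$ be the conditional probability, given $\mathcal G_s$, that $z$ is blocked at some slot of $B$ in sweeps $s+1,\dots,s+k$.

**Lemma 4.3.** *For every $s$, almost surely, the following holds for all $g\in\mathcal K$ and all $I$:*
$$1-Z_I(g)\le2\sum_{B}\sum_z\lambda_z(g_B)\;\beta_{B,z}\big(s,\ a\lceil2T\lambda_z(g_B)\rceil\big).$$

The rounding handles vertices in increasing order of weight. A vertex of weight $c$ therefore has to remain unblocked for only $O(Tc)$ sweeps.

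Two things must happen for such a vertex to become blocked. Some type must become very unlikely, which can happen only a few times. The posterior mean of the table must also lie at distance $\Omega(c)$ from $g_B$, which Lemma 4.2(b) allows for only a few blocks. Combining these restrictions gives our main lemma.

**Lemma 4.4.** *Let $1\le r\le T$ be an integer. Suppose that either $h=\mu_{s'}$ for a fixed $s'\in[2r,4r]$, or $h=\theta$ and $r>T/2$. Then there is a fixed $s\in[r,2r)$ such that*
$$\mathbb E\max_I\Big(1-Z_I\big(\tfrac{h+\mu_s}{2}\big)\Big)_+\le C\gamma\log^3T.$$

By Lemma 3.4(c), we can thus halve the number of sweeps at small cost. Doing so $O(\log T)$ times removes the hints altogether.

**Proposition 4.5.** *For every finitely supported prior on $\mathfrak M_0$,*
$$\mathbb E\max_I\|P_I^{\mu_0}-P^M_I\|_1\le C\sqrt{\frac{n\log^7T}{T}}.$$

### 4.2 The Learner

Since Proposition 4.5 holds for every prior, minimax duality gives a single rule that works on all of $\mathfrak M_0$.

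> **Algorithm 1**
>
> **Input:** $n,K,d,\ell$ and a batch size $T$.
> 1. Draw two batches of $T$ samples from the random design.
> 2. From the first batch, choose $M^\circ$ and form $\mathfrak M_0$. If no $M^\circ$ exists, return an arbitrary hypothesis.
> 3. Among all maps $\Psi$ from $T$ samples to hypotheses, choose one minimizing $\sup_{M\in\mathfrak M_0}\mathbb E_M\,\Delta(\Psi(O_1,\dots,O_T),M)$.
> 4. Return $\Psi$ applied to the second batch.

**Theorem 4.6.** *Let $\epsilon,\delta\in(0,1/2)$ and $T=\lceil Cn\epsilon^{-2}\log^7(n/\epsilon)\rceil$. For every $M\in\mathfrak M$, Algorithm 1 returns $\hat P$ with $\Delta(\hat P,M)\le\epsilon$ with probability at least $4/5$. Confidence $1-\delta$ is attainable with*
$$C\,\frac{n}{\epsilon^2}\,\log^7\frac n\epsilon\,\log\frac1\delta$$
*samples from the random design.*

Together with Proposition 2.1, this shows that the sample complexity is $\tilde\Theta(n/\epsilon^2)$ for all fixed $K,d,\ell$.

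## 5 Discussion

For learning all interventional distributions, neither knowledge of the graph nor adaptive experimentation improves the worst-case sample complexity by more than logarithmic factors. This holds even though the local-to-global inequality of the known-graph theory fails.

Because the guarantee is uniform over interventions, they may be chosen after seeing the data. For any reward function with values in $[0,1]$ and any set of allowed interventions, optimizing under $\hat P$ gives a $2\epsilon$-optimal choice. Learning two unknown models also estimates their distance to within $2\epsilon$. This gives a tolerant two-sample test that does not require the two graphs to have an acyclic union.

Three questions remain open. First, step 3 of Algorithm 1 optimizes over exponentially large objects, and we do not know whether the same rate is attainable in polynomial time. Second, we count samples and use a fresh intervention for each, whereas Acharya et al. (2018) use only $O(\log n)$ distinct interventions for a known graph. Third, we have not optimized the logarithms or the constants. Exponential dependence on $\ell d$ is unavoidable by their Theorem 1.2, but the constants from Lemma 4.1 may be much larger.

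## A Proofs

**Proof of Proposition 2.1.** For $\sigma\in\{\pm1\}^n$, let the variables be independent signs with means $\alpha\sigma_v$, where $\alpha=C_1\epsilon/\sqrt n\le1/\sqrt n$. A sample from any intervention can be simulated from one observational sample, so we may assume that all samples are observational.

By the Gilbert–Varshamov bound, there are $2^{n/8}$ sign vectors at pairwise Hamming distance at least $n/8$. Given two of them, take an odd number $k\ge n/8-1$ of coordinates on which they differ. Consider the event that a majority of these coordinates agree with the first vector. Its probability equals $1/2$ at $\alpha=0$, and its derivative in $\alpha$ has absolute value
$$\frac k2\binom{k-1}{(k-1)/2}\Big(\frac{1-\alpha^2}4\Big)^{(k-1)/2}=\Omega(\sqrt n),$$
with opposite signs in the two models. For a large absolute constant $C_1$, the distributions are therefore more than $2\epsilon$ apart, and a successful learner identifies $\sigma$. The pairwise KL divergences are $O(n\alpha^2)=O(\epsilon^2)$, so Fano's inequality requires $\Omega(n/\epsilon^2)$ samples. ∎

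**Proof of Theorem 2.2.** The variables are bits $a_i,b_i,p_i,r_i$ for $1\le i\le m$. In both models,
$$p_i=p_{i-1}\oplus a_i,\qquad r_i=r_{i+1}\oplus b_i,$$
with constants $p_0=r_{m+1}=0$. Write $w_i=p_{i-1}\oplus r_{i+1}$. The district $\{a_i,b_i\}$ has two independent latent bits: a uniform bit $U_i$, and a bit $L_i$ with mean $\alpha=1/m$. All other districts are singletons.

- In $M$, set $b_i=U_i$. Set $a_i=U_i$ if $L_i=0$, and $a_i=w_i$ otherwise.
- In $M'$, set $a_i=U_i$. Set $b_i=U_i$ if $L_i=0$, and $b_i=1-w_i$ otherwise.

Both graphs have in-degree two and are acyclic. For $M$, list the $b_i$, then $r_m,\dots,r_1$, then $a_1,p_1,a_2,p_2,\dots$. The order for $M'$ is symmetric.

With the parents fixed so that $w_i=w$, and $\bar w=1-w$, the laws of $(a_i,b_i)$ are as follows.

| | $(w,w)$ | $(\bar w,\bar w)$ | $(w,\bar w)$ | $(\bar w,w)$ |
|---|---|---|---|---|
| $M$ | $1/2$ | $(1-\alpha)/2$ | $\alpha/2$ | $0$ |
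| $M'$ | $(1-\alpha)/2$ | $1/2$ | $\alpha/2$ | $0$ |

Whenever two corresponding entries or marginals differ, both are at least $1/4$ and they differ by $\alpha/2$. This proves the local claim.

In $M'$, the bit $p_m$ is uniform. In $M$, let $y_i=p_i\oplus r_{i+1}$, so that $y_i=a_i\oplus w_i$ and $y_{i-1}=b_i\oplus w_i$. Then $y_i=y_{i-1}$ if $L_i=0$, and $y_i=0$ otherwise. The bit $y_0$ is uniform and independent of the $L_i$, and $y_m=p_m$. Hence $\mathbb P_M(p_m=1)=(1-\alpha)^m/2\le1/(2e)<0.2$. ∎

**Proof of Lemma 3.1.** For the product, suppose that the last element $v$ of $A$ lies in $B$. By (K1), the factor $q'_{A\cap B'}$ depends on neither $x_v$ nor later coordinates. Both properties then follow from those of $q$. The case $v\in B'$ is symmetric.

For the second claim, condition on all latent variables and on the design outside $N$. These are independent of the design inside $N$. For $v\in N$, let $g_v(x_N)$ be the output of $f_v$ on the parent values that arise when all of $N$ is fixed to $x_N$. It depends only on coordinates that precede $v$.

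Now leave $A$ free and fix $N\setminus A$. By induction along $\pi$, we have $X_A=x_A$ exactly when $g_v(x_N)=x_v$ for all $v\in A$. The indicators of these events satisfy (K1) and (K2), and so do their expectations $R^M_{A|N}$. Taking $B=N=V$ gives the last claim. ∎

**Proof of Lemma 3.2.** There are at most $n^C$ quantities to estimate, and each conditioning event has probability at least $1/C$. By Chernoff's inequality, with probability at least $19/20$ every conditioning event occurs at least $T/C$ times. Given such a design, Bernstein's inequality and a union bound give
$$|\hat R-R|\le C\sqrt{R\log n/T}+C\log n/T$$
for all quantities, with probability at least $19/20$. This implies $|\sqrt{\hat R}-\sqrt R|\le C\sqrt{\log n/T}$. ∎

In the next two proofs, $p\approx q$ means $|\sqrt p-\sqrt q|\le C\sqrt\eta$. This relation is preserved by products of boundedly many numbers in $[0,1]$. Every entry of every $h\in\mathcal K$ satisfies $h\approx\theta^\circ$ and $h\ge\eta K^{-\ell}$. Consequently, entrywise for $h,h'\in\mathcal K$,
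$$h\approx h',\qquad h\le Ch',\qquad (h-h')^2\le C\eta\,h'.\tag{3}$$

**Proof of Lemma 3.3.** Let $\pi$ be a topological order of $M$. By Lemma 3.1, the family $\theta_A=\prod_B\theta_{B,A\cap B}$, $A\subseteq V$, is a $\pi$-kernel on $V$. If $|A|\le\ell^2$, let $N$ consist of $A$ and its parents in both $M$ and $M^\circ$. Then
$$Q^M_A=R^M_{A|N}\approx R^{M^\circ}_{A|N}=\prod_BQ^{M^\circ}_{A\cap B}=\prod_BR^{M^\circ}_{A\cap B|N(B)}\approx\theta_A.\tag{4}$$

Fix an intervention $I$ with free set $S$. For $v\in S$, let $H_v$ be the Euclidean distance between the square roots of the conditional laws of $X_v$, given all earlier variables, under $P^M_I$ and $P^\theta_I$. We claim that
$$\mathbb E_{P^M_I}H_v^2\le C\eta.\tag{5}$$

Let $B$ be the block of $v$. Let $G$ be the set of free variables that precede $v$ and lie in a district of $M$ meeting $B$. Then $|G\cup\{v\}|\le\ell^2$. By (K2) and the two product forms, the conditional laws are $Q^M_{G\cup\{v\}}/Q^M_G$ and $\theta_{G\cup\{v\}}/\theta_G$.

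For nonzero vectors, $\big\|y/\|y\|-y'/\|y'\|\big\|\le2\|y-y'\|/\|y\|$. Applying this to the square roots of the numerators, as functions of $x_v$, and using (4), gives $H_v^2\le C\eta/Q^M_G$.

Let $G'$ be the remaining free variables that precede $v$. The law of $(X_G,X_{G'})$ is $Q_G^MQ^M_{G'}$, so
$$\mathbb E[1/Q^M_G]\le\sum_{x_G}\sum_{x_{G'}}Q^M_{G'}(x)=K^{|G|}.$$
This proves (5).

*(a)* All these conditional probabilities under $P^\theta_I$ are at least $\eta K^{-\ell}$. The inequality $y\log y-y+1\le C(1+\log_+y)(\sqrt y-1)^2$ therefore bounds each conditional KL divergence by $C\log(1/\eta)H_v^2$. The chain rule, (5) and Pinsker's inequality give the claim.

*(b)* Let $E_{B,A,x}$ be the event that $S\cap N(B)=A$ and $X_{N(B)\setminus A}=x_{N(B)\setminus A}$. Its probability is known and at least $1/C$. Define
$$Y_{B,A}(x)=\theta^\circ_{B,A}(x)+\frac{\mathbf 1\{E_{B,A,x}\}}{\mathbb P(E_{B,A,x})}\Big((1-\eta)\mathbf 1\{X_A=x_A\}+\eta\nu_A-\theta^\circ_{B,A}(x)\Big).$$
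Then $\mathbb E_MY=\theta$.

Condition on the intervention $I$. We have $\langle w,Y-\theta^\circ\rangle=\sum_B\phi_B(X_{S\cap B})$, where the sum is over blocks with $S\cap N(B)\subseteq B$, and $|\phi_B|\le C\|w_B\|$. For such a block, $\theta_{B,S\cap B}$ is a fixed distribution on $\Sigma^{S\cap B}$. By (3), the mean $\bar\phi_B$ of $\phi_B$ under this distribution satisfies $|\bar\phi_B|\le C\sqrt\eta\|w_B\|$.

Reveal $S\cap B$ in the order $\pi$ under this distribution, and write the resulting martingale expansion as $\phi_B=\bar\phi_B+\sum_{v\in S\cap B}\psi_v$. Each $\psi_v$ is bounded by $C\|w_B\|$ and has conditional mean zero, given all earlier variables, under $P^\theta_I$. Its conditional mean $e_v$ under $P^M_I$ therefore satisfies $|e_v|\le C\|w_B\|H_v$.

Under $P^M_I$, the variables $\psi_v-e_v$ are martingale differences and hence orthogonal. By (5), the $L^2$ norm of $\sum_B\phi_B$ is at most
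$$C\|w\|+C\sqrt\eta\sum_B\|w_B\|\le C(1+\sqrt{n\eta})\|w\|\le C\|w\|.\qquad∎$$

**Proof of Lemma 3.4.** *(a)* Write $h=\mathbb E\theta$ for a finite mixture of vectors $\theta=\theta(M)$. We have $\log y\ge(y-1)-(y-1)^2/y$. Taking $y=\theta/h$ entrywise and using (3) gives
$$\log h\le\mathbb E\log\theta+C\eta/h.$$
Since $\eta/h$ and $\theta/h$ are bounded, $\theta e^{C\eta/h}\le\theta+C_1\eta\nu$ for some constant $C_1$. Jensen's inequality now gives
$$P^h_I\le\mathbb E\prod_B(\theta_B+C_1\eta\nu)_{S\cap B}.$$
For each $M$, every factor on the right is $1+C_1\eta$ times a kernel for the order of $M$. Thus $Z_I(h)\le(1+C_1\eta)^n\le1+Cn\eta$.

Apply (a) to the interventions that additionally fix $S\cap B$. For every $g\in\mathcal K$ and every block $B$, this gives
$$\sum_{x_S}\prod_{B'\ne B}g_{B',S\cap B'}(x)\le C.\tag{6}$$

*(b)* Differentiate $P^g_I$ along the segment from $h$ to $h'$. By (6), the derivative has $\ell_1$ norm at most $C\sum_B\|h_B-h'_B\|\le C\sqrt n\|h-h'\|$.

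*(c)* Let $g=(h+h')/2$. Entrywise, $0\le g-\sqrt{hh'}\le C\eta$. Replacing one factor at a time and using (6),
$$\sum_{x_S}\sqrt{P_I^hP_I^{h'}}\ge Z_I(g)-Cn\eta.$$
By (a), $\big\|\sqrt{P^h_I}-\sqrt{P^{h'}_I}\big\|^2\le2(1-Z_I(g))+Cn\eta$. The Cauchy–Schwarz inequality and (a) finish the proof. ∎

**Proof of Lemma 4.1.** Describe each $\mathcal P_{\mathcal U}$ by finitely many linear inequalities. Cut $\mathcal P$ by all the corresponding hyperplanes, and take the barycentric subdivision of the resulting complex. This is a triangulation of $\mathcal P$ in which every $\mathcal P_{\mathcal U}$ is a subcomplex.

Let $\lambda_z$ be the barycentric coordinate of a vertex $z$. It is continuous and piecewise affine on a convex polytope, so it is Lipschitz. If $z\notin\mathcal P_{\mathcal U}$, it vanishes on $\mathcal P_{\mathcal U}$, which gives (2). Up to relabeling, the construction depends only on $K$, $|B|$ and $|N(B)|$, so the constants are uniform. ∎

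**Proof of Lemma 4.2.** We restore the index $t$.

*(a)* The variable $\xi_i$ is independent of $\tau_B$ and $\mathcal F_{i-1,t}$. The event $\{\tau_B=\tau,\ \xi_ip_{i,t}(\tau)\le1/T\}$ therefore has conditional probability $\min\{p_{i,t}(\tau),1/T\}$. On this event the slot has fired by time $t$.

*(b)* Fix a type $\tau$ and stop at the first $t$ with $p_{i,t}(\tau)\le y$. This is a stopping time for $(\mathcal F_{i-1,t})_t$, so the probability that it occurs and $\tau_B=\tau$ is at most $y$. Hence $\mathbb P(\min_tp_{i,t}(\tau_B)\le y)\le ay$, and slot $i$ ever fires with probability at most
$$\int_0^1\min\Big\{1,\frac a{T\xi}\Big\}\,d\xi\le \frac{C\log T}T.$$
The final hint $W_{i,T-1}$ has at most $aT$ nonblank values, so its entropy is at most $C\log^2T/T$.

Let $P$ and $P'$ be the conditional laws of $O_{t+1}$ given $\mathcal F_{i,t}$ and $\mathcal F_{0,t}$. Given $M$, the sample $O_{t+1}$ is independent of both $\sigma$-fields. So $P$ and $P'$ are mixtures of sample laws of models in $\mathfrak M_0$, and the means of $Y$ under them are $m_{i,t}$ and $m_{0,t}$. For a unit vector $w$, put $\phi=\langle w,Y-\theta^\circ\rangle$. By the Cauchy–Schwarz inequality and Lemma 3.3(b),
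$$\langle w,m_{i,t}-m_{0,t}\rangle^2\le2\big\|\sqrt P-\sqrt{P'}\big\|^2\big(\mathbb E_P\phi^2+\mathbb E_{P'}\phi^2\big)\le C\,\mathrm{KL}(P\|P').$$

Maximize over $w$ and take expectations. The hints of the first $i$ slots at time $t$ are functions of $W=(W_{j,T-1})_{j\le i}$. Writing $\mathrm{MI}$ for mutual information, we get
$$\mathbb E\|m_{i,t}-m_{0,t}\|^2\le C\,\mathrm{MI}(O_{t+1};W\mid O_1,\dots,O_t).$$
By the chain rule, these mutual informations sum to at most the entropy of $W$, which is at most $Ci\log^2T/T$. Average over $t$ and set $i=n's$. ∎

**Proof of Lemma 4.3.** Fix $g\in\mathcal K$ and condition on an atom of $\mathcal G_s$. Call a vertex of block $B$ *heavy* if $\lambda_z(g_B)>1/(2a)$, and *light* otherwise. Heavy vertices have total weight at least $1/2$. By (3), $\mathrm{dist}(g_B,\mathcal P_{\tau_B})\le\|g_B-\theta_B\|\le C\sqrt\eta$. Since $\eta$ is small, (2) shows that every heavy vertex lies in $\mathcal P_{\tau_B}$.

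List the light vertices of positive weight in increasing order of weight. Cut the weight of $z$ into $\lceil2T\lambda_z(g_B)\rceil$ equal pieces, each at most $1/(2T)$. Offer the pieces in order at the successive slots of $B$ after sweep $s$. All pieces of $z$ are offered within $a\lceil2T\lambda_z(g_B)\rceil$ sweeps.

Each block starts *unassigned* and carries a table $\zeta_B$. While it is unassigned, $\zeta_B$ is the weighted average of the heavy vertices and the pieces not yet offered. Initially $\zeta=g$.

Suppose a piece of $z$ of weight $\omega$ is offered to an unassigned block at slot $i$. Let $\rho\ge1/2$ be the remaining weight, including this piece, so that $\omega/\rho\le1/T$.

- If $z$ is not blocked, write $z=\sum_{\tau\in\mathcal U_i}\alpha_\tau z_\tau$ as a convex combination with $z_\tau\in\mathcal P_\tau$. By Lemma 4.2(a), an independent coin can thin the event that the hint reveals $\tau$ to conditional probability exactly $\alpha_\tau\omega/\rho$. On the thinned event, assign $\zeta_B=z_\tau$. These events are disjoint for different $\tau$.
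- If $z$ is blocked, toss an independent coin with success probability $\omega/\rho$. On success, assign $\zeta_B=z$ and declare *failure*.

Assigned tables never change again.

In both cases, given $\mathcal F_{i-1}$ and the earlier coins, the block is assigned with probability $\omega/\rho$ to a table with mean $z$. Otherwise its table becomes $(\rho\zeta_B-\omega z)/(\rho-\omega)$. Each slot thus changes at most one table and preserves its conditional mean. Since $Z_I$ is linear in each table, $Z_I(\zeta)$ is a nonnegative martingale.

If no failure occurs, every final table lies in $\mathcal P_{\tau_B}$. All final tables are then kernels for the order of $M$, and $Z_I(\zeta)=1$. Therefore $Z_I(g)\ge1-\mathbb P(\text{failure})$ for every $I$. A piece causes failure with probability at most $2\omega$ times the probability that its vertex is blocked at its slot. Summing over pieces proves the lemma. ∎

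**Proof of Lemma 4.4.** In both cases, $h=\mathbb E[\theta\mid\mathcal G']$ for a $\sigma$-field $\mathcal G'\supseteq\mathcal G_{2r}$, and
$$\mathbb E\|h-\mu_0\|^2\le C\gamma r/T.\tag{7}$$
This follows from Lemma 4.2(b) in the first case, and from $\|\theta-\mu_0\|^2\le Cn\eta$ in the second.

We also use the following bound. For any $\sigma$-field $\mathcal H$ and nonempty $\mathcal H$-measurable set $\mathcal U$ of types,
$$\mathrm{dist}\big(\mathbb E[\theta_B\mid\mathcal H],\mathcal P_{\mathcal U}\big)\le C\,\mathbb P(\tau_B\notin\mathcal U\mid\mathcal H).\tag{8}$$
To see this, replace $\theta_B$ by the uniform kernel when $\tau_B\notin\mathcal U$. The conditional mean of the modified table lies in $\mathcal P_{\mathcal U}$.

Lemma 4.3 holds for all $g$ simultaneously, so we may substitute $g=(h+\mu_s)/2$. We bound the expectation of its right side, averaged over $s\in[r,2r)$. Let
$$\mathcal U^+=\{\tau:\mathbb P(\tau_B=\tau\mid\mathcal G_s)\ge2/T\},$$
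which is nonempty. We split the terms $(B,z)$ into three classes.

*Very small weights.* Terms with $\lambda_z(g_B)<2C_0/T$, for a large constant $C_0$, contribute at most $Cn/T$.

*Vertices outside $\mathcal P_{\mathcal U^+}$.* By (2), (8) and convexity of the distance, such a vertex has
$$\lambda_z(g_B)\le C\,\mathbb P(\tau_B\notin\mathcal U^+\mid\mathcal G')+C\,\mathbb P(\tau_B\notin\mathcal U^+\mid\mathcal G_s).$$
The right side has expectation at most $C/T$. These terms also contribute at most $Cn/T$.

*Remaining terms.* Group them by the power of two $c$ with $c\le\lambda_z(g_B)<2c$. There are $O(\log T)$ groups, each with $c\ge C_0/T$. Fix $c$ and put $k=a\lceil4Tc\rceil\le CTc$.

Suppose that $z\in\mathcal P_{\mathcal U^+}$ is blocked at a slot $i$ in sweeps $s+1,\dots,s+k$. Then $\mathcal U^+\not\subseteq\mathcal U_i$. So the following event $E_{B,s}$ occurs: for some $\tau$, the martingale $\mathbb P(\tau_B=\tau\mid\mathcal F_j)$ is at least $2/T$ at $j=n's$ and is below $1/T$ at some later $j<n'(s+k)$.

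Moreover, (2) and (8) give $\lambda_z(m_{i-1,B})\le C/T\le c/2$, by the choice of $C_0$. Since $\lambda_z$ is Lipschitz, every fixed table $g_B$ with $\lambda_z(g_B)\ge c$ satisfies
$$\frac cC\le\|g_B-m_{i-1,B}\|\le\|g_B-\mu_{0,B}\|+J_B,\qquad\text{where } J_B=\max_{j\le n'(2r+k)}\|m_{j,B}-\mu_{0,B}\|.$$
For every such fixed table we obtain
$$\beta_{B,z}(s,k)\le\frac C{c^2}\Big(\|g_B-\mu_{0,B}\|^2\,\mathbb P(E_{B,s}\mid\mathcal G_s)+\mathbb E\big[J_B^2\mathbf 1\{E_{B,s}\}\mid\mathcal G_s\big]\Big).$$

Now substitute the random midpoint $g$. Define the bounded nonnegative martingale $V_{B,s}=\mathbb E[\|h_B-\mu_{0,B}\|^2\mid\mathcal G_s]$. By Jensen's inequality, $\mathbb E[\|g_B-\mu_{0,B}\|^2\mid\mathcal G_s]\le V_{B,s}$. Put
$$\Phi_B=\max_{s\le2r}V_{B,s}+J_B^2\le C.$$
The averaged expected contribution of group $c$ is then at most
$$\frac Cc\sum_B\mathbb E\Big[\Phi_B\cdot\frac1r\sum_{s=r}^{2r-1}\mathbf 1\{E_{B,s}\}\Big].\tag{9}$$

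We bound the two factors in turn. The maximal inequality $\mathbb P(\max_sV_{B,s}\ge y)\le\mathbb EV_{B,0}/y$, integrated over $T^{-3}\le y\le C$, gives
$$\mathbb E\max_sV_{B,s}\le T^{-3}+C\log T\;\mathbb EV_{B,0}.$$
Doob's $L^2$ inequality gives $\mathbb EJ_B^2\le4\,\mathbb E\|\mu_{2r+k,B}-\mu_{0,B}\|^2$. Summing over blocks and using (7) and Lemma 4.2(b),
$$\sum_B\mathbb E\Phi_B\le C\gamma\log T\cdot\frac{r+k}T.\tag{10}$$

A nonnegative martingale that is below $1/T$ returns to $2/T$ with conditional probability at most $1/2$. So, outside an event of probability $CT^{-3}$, the type probabilities of block $B$ cross from at least $2/T$ to below $1/T$ at most $C\log T$ times in total. For values of $s$ in one residue class modulo $k$, the windows defining $E_{B,s}$ are disjoint. Outside the exceptional event, therefore,
$$\frac1r\sum_{s=r}^{2r-1}\mathbf 1\{E_{B,s}\}\le C\log T\cdot\min\{1,k/r\}.$$

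Finally, $\min\{1,k/r\}(r+k)\le2k\le CTc$. By (10), the quantity (9) is at most
$$C\gamma\log^2T+\frac{Cn}{cT^3}\le C\gamma\log^2T.$$
Summing over the groups and adding the first two classes bounds the average over $s$ by $C\gamma\log^3T$. Some fixed $s$ does at least as well as the average. ∎

**Proof of Proposition 4.5.** Let $2^J\le T<2^{J+1}$. Apply Lemma 4.4 with $h=\theta$ and $r=2^J$ to obtain $s_J$. For $j=J-1,\dots,0$, apply it with $h=\mu_{s_{j+1}}$ and $r=2^j$ to obtain $s_j\in[2^j,2^{j+1})$. In particular, $s_0=1$.

By Lemma 3.4(c) and Jensen's inequality, consecutive points $h,h'$ of the chain $\theta,\mu_{s_J},\dots,\mu_{s_0}$ satisfy
$$\mathbb E\max_I\|P^h_I-P^{h'}_I\|_1\le C\sqrt{\gamma\log^3T}.$$
By Lemmas 3.4(b) and 4.2(b), the last step from $\mu_1$ to $\mu_0$ costs at most $C\sqrt{n\gamma/T}\le C\sqrt\gamma$. By Lemma 3.3(a), the step from $M$ to $\theta$ also costs at most $C\sqrt\gamma$. The total is at most
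$$C\log T\sqrt{\gamma\log^3T}=C\sqrt{\frac{n\log^7T}T}.\qquad∎$$

**Proof of Theorem 4.6.** Fix the first batch, and hence $\mathfrak M_0$. Since the sample space is finite, the maps $\Psi$ in step 3 form a compact convex subset of a Euclidean space. For each $M$, the risk $\mathbb E_M\Delta(\Psi,M)$ is convex and continuous in $\Psi$.

Fix a finitely supported prior. Normalizing $P_I^{\mu_0}$ at most doubles its $\ell_1$ distance from $P^M_I$, and averaging the result over $t$ does not increase the risk. By Proposition 4.5, some $\Psi$ therefore has Bayes risk at most $\epsilon_T=C\sqrt{n\log^7T/T}$.

Consider any finite subset of $\mathfrak M_0$. The Bayes risk is continuous, convex in $\Psi$ and linear in the prior, and both range over compact convex sets. The minimum and maximum can thus be exchanged (Sion, 1958), so some $\Psi$ has risk at most $\epsilon_T$ on the whole subset. The closed sets $\{\Psi:\mathbb E_M\Delta(\Psi,M)\le\epsilon_T\}$, for $M\in\mathfrak M_0$, therefore have the finite intersection property. By compactness, one $\Psi$ belongs to all of them. The worst-case risk is lower semicontinuous, so the minimum in step 3 is attained, and it is at most $\epsilon_T$.

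The stated choice of $T$ gives $\epsilon_T\le\epsilon/10$. By Lemma 3.2, the true model lies in $\mathfrak M_0$ with probability at least $9/10$. In that case, by Markov's inequality on the independent second batch, the error exceeds $\epsilon$ with probability at most $1/10$.

For confidence $1-\delta$, run the algorithm $O(\log(1/\delta))$ times with accuracy $\epsilon/3$. With probability at least $1-\delta$, more than half of the outputs are within $\epsilon/3$ of $M$. Return an output that is within $2\epsilon/3$ of more than half of the outputs. Such an output exists, and by the triangle inequality its error is at most $\epsilon$. ∎
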